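\documentclass[final]{siamart220329}
\usepackage{amssymb,amsfonts,mathtools,booktabs}
\numberwithin{equation}{section}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\spr}{\mathrm{spr}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calU}{\mathcal{U}}

\title{Optimal weights for column-wise descent in weighted trace-penalty minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted trace-penalty minimization (WTPM) computes the $p$ lowest eigenvectors of a symmetric matrix without orthogonalization. Its weights were designed for gradient descent, yet its large-scale solver changes one column at a time. For simple eigenvalues, we determine how the weights govern the local convergence of column-wise methods. The convergence factor of exact column minimization is the largest cross-ratio formed by two adjacent eigenvalues and their weights. Its infimum over all weights is the squared spectral radius of a random walk on the $p$ eigenvalues, reflected at the first and killed at the last. When the two extreme weights are prescribed, the optimal weights are unique and are given by a Perron vector. For equally spaced eigenvalues the infimum is $\cos^2(\pi/(2p-2))$. In that case, from an open set of starting points near a minimizer, every local column-wise method with exact line searches needs $\Omega(p^2)$ rounds to reduce the objective error by a factor of four, whatever the weights and the picking rule. Over-relaxation with suitable weights needs $O(p)$ rounds, and no local column-wise descent method has a better worst-case order.
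\end{abstract}

\begin{keywords}
Eigensolver, Weighted Trace-Penalty Minimization, Coordinate Descent Method, Cross-Ratio, Hardy Inequality
\end{keywords}

\begin{MSCcodes}
65F15, 65K05
\end{MSCcodes}

\section{Introduction}

In full configuration interaction (FCI), the ground state and the first excited states of a molecule solve a symmetric eigenvalue problem,
\begin{equation}
Av_i=\lambda_iv_i,\qquad i=1,2,\dots,p,
\end{equation}
where $A\in\bbR^{n\times n}$ is so large that only sparse vectors can be stored. Orthogonalization and Rayleigh--Ritz steps mix the vectors and spoil their sparsity. Unconstrained models that can be minimized entry by entry are therefore attractive~\cite{LLW,WLL}.

Gao, Li and Shen~\cite{GLS} obtained such a model by putting a diagonal matrix $W=\diag(w_1,\dots,w_p)$ into the trace penalty of~\cite{WYLZ}:
\begin{equation}\label{eq:model}
\min_{X\in\bbR^{n\times p}}f(X)=\frac12\tr(X^\top AX)+\frac14\|X^\top X-W\|_{\mathrm F}^2 .
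\end{equation}
Their model has a penalty parameter $\mu$, which is removed by replacing $(X,W)$ with $(\sqrt\mu X,\mu W)$. For suitable distinct weights, the columns of a minimizer of this weighted trace-penalty minimization (WTPM) are the individual eigenvectors, up to scaling. The weights in~\cite{GLS} are derived from the Euclidean condition number of the Hessian, which governs gradient descent. The large computations, however, use a coordinate descent method, WTPM-CD. It visits the columns in turn and performs one exact line search in each. We call one visit to all columns a \emph{round}.

Earlier analyses fall into two groups. The first concerns the choice of weights. For the Brockett cost under orthogonality constraints, weight differences inversely proportional to the eigenvalue gaps minimize the condition number~\cite{Siegel,ASHS}. Peng and Gao~\cite{PG} optimize constraint weights by a linear program, and Ding, Hong and Schilling~\cite{DHS} optimize ensemble weights for error bounds. For linear autoencoders with nonuniform regularization, Bao et al.~\cite{BLSG} identify rotations of the columns as the slow directions and give lower bounds on the condition number that grow with $p$. None of these works treats column-wise methods. The second group proves local linear convergence of coordinate descent for one eigenvector, without~\cite{LLW} and with~\cite{LW} compression. There the coupling between columns does not arise.

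In this paper we ask which weights are best for methods that change one column at a time, and how fast these methods can then be. We know of no earlier treatment of this question. Near a minimizer, the answer is governed by the cross-ratios
\begin{equation}\label{eq:rho}
\rho_i^2=\frac{(w_i-\lambda_i)(w_{i+1}-\lambda_{i+1})}{(w_i-\lambda_{i+1})(w_{i+1}-\lambda_i)},
\qquad \rho(W)=\max_{1\leqslant i<p}\rho_i .
\end{equation}
We minimize $\rho(W)$ exactly. Its infimum $\rho_*$ is the spectral radius of the nearest-neighbor walk on $\lambda_1,\dots,\lambda_p$ that is reflected at $\lambda_1$, is killed at $\lambda_p$, and has mean displacement zero in between. With $\delta_i=\lambda_{i+1}-\lambda_i$, it satisfies
\begin{equation}\label{eq:Gamma}
1+2\Gamma\leqslant\frac1{1-\rho_*}\leqslant4+12\Gamma,
\qquad \Gamma=\max_{1\leqslant k\leqslant p}\,(\lambda_p-\lambda_k)\sum_{i<k}\frac1{\delta_i}.
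\end{equation}
The number $\Gamma$ does not involve $\lambda_{p+1},\dots,\lambda_n$, and it is of order $p^2$ when the gaps are comparable. In contrast, for $p\geqslant3$, the weights derived in~\cite[Section 2.3]{GLS} make $1/(1-\rho(W))$ grow at least linearly with $\lambda_n$.

We then show what $\rho=\rho(W)$ means for algorithms. Exact column minimization has convergence factor $\rho^2$, and cycling through several weight matrices cannot beat a suitable fixed one. In the worst case, column-wise methods with exact line searches need $\Omega(1/(1-\rho^2))$ rounds, and arbitrary column-wise descent methods need $\Omega(1/\sqrt{1-\rho^2})$ rounds. Both orders are attained. The first bound applies to WTPM-CD with any picking rule, provided that its line search is exact and no wanted eigenvector is a coordinate vector. All convergence statements are local and assume that $\lambda_1,\dots,\lambda_p$ are simple.

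Section~\ref{sec:model} derives the cross-ratio and the optimal weights. Section~\ref{sec:alg} proves the upper and lower bounds for algorithms. Section~\ref{sec:num} evaluates the formulas for the molecules computed in~\cite{GLS}, and Section~\ref{sec:conc} discusses what remains open.

\section{Model Analysis}\label{sec:model}

We compare the Hessian with its column blocks in Section~\ref{sec:hess}, optimize the weights in Section~\ref{sec:opt}, and estimate the optimal value in Section~\ref{sec:spec}. Throughout, $v_1,\dots,v_n$ are orthonormal eigenvectors of $A$, and the following assumption is in force.

\begin{assumption}\label{as:main}
We have $2\leqslant p<n$ and $\lambda_1<\dots<\lambda_p<\lambda_{p+1}\leqslant\dots\leqslant\lambda_n$. The weight matrix is \emph{admissible}, meaning that $w_1>\dots>w_p>\lambda_p$.
\end{assumption}

Under this assumption, the global minimizers of~\eqref{eq:model} are the $2^p$ matrices $(\pm s_1v_1,\dots,\pm s_pv_p)$ with $s_i=\sqrt{w_i-\lambda_i}$; see~\cite[Theorem 2.2]{GLS}. We fix one of them and absorb its signs into the $v_i$. Thus $X^*=(s_1v_1,\dots,s_pv_p)$.

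\subsection{Hessian Operator}\label{sec:hess}

The Hessian of $f$ at $X$ maps $Z$ to
\[
AZ+ZX^\top X+XZ^\top X+XX^\top Z-ZW .
\]
Let $\calH$ be its value at $X^*$. For a positive definite operator $\calM$, write $\|Z\|_{\calM}^2=\tr(Z^\top\calM[Z])$. Let $z_j$ be column $j$ of $Z$, and put $z_{ij}=v_i^\top z_j$. Substitution gives the decomposition found in~\cite[Section 2.2]{GLS}:
\begin{equation}\label{eq:H}
\tr(Z^\top\calH[Z])=\sum_{i=1}^n\sum_{j=1}^p\beta_{ij}z_{ij}^2+2\sum_{i<j\leqslant p}s_is_jz_{ij}z_{ji},
\end{equation}
where
\begin{equation}\label{eq:beta}
\beta_{ij}=\begin{cases}
w_i-\lambda_j,& i\leqslant p,\ i\neq j,\\
2(w_j-\lambda_j),& i=j,\\
\lambda_i-\lambda_j,& i>p.
\end{cases}
\end{equation}
The second sum in~\eqref{eq:H} couples different columns. Hence the Hessian $B_j$ with respect to column $j$ alone satisfies $B_jv_i=\beta_{ij}v_i$. Put $\calB[Z]=(B_1z_1,\dots,B_pz_p)$. In the coordinates $y_{ij}=\sqrt{\beta_{ij}}\,z_{ij}$,
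\begin{equation}\label{eq:y}
\|Z\|_{\calB}^2=\sum_{i,j}y_{ij}^2,\qquad
\|Z\|_{\calH}^2=\sum_{i,j}y_{ij}^2+2\sum_{i<j\leqslant p}\rho_{ij}y_{ij}y_{ji},
\end{equation}
where $\rho_{ij}=\rho_{ji}>0$ and
\begin{equation}\label{eq:cross}
\rho_{ij}^2=\frac{(w_i-\lambda_i)(w_j-\lambda_j)}{(w_i-\lambda_j)(w_j-\lambda_i)}
=1-\frac{(w_i-w_j)(\lambda_j-\lambda_i)}{(w_i-\lambda_j)(w_j-\lambda_i)}.
\end{equation}
In particular, $\rho_i=\rho_{i,i+1}$.

A \emph{column-wise preconditioner} is an operator $\calM[Z]=(M_1z_1,\dots,M_pz_p)$ with symmetric positive definite $M_j$. Positive diagonal preconditioners are examples.

\begin{theorem}[Cross-Ratio]\label{thm:cross}
Under Assumption~\ref{as:main}, $\rho=\rho(W)$ equals $\max_{i<j}\rho_{ij}$ and is less than one. The eigenvalues of $\calB^{-1}\calH$ are $1$ and $1\pm\rho_{ij}$ for $i<j\leqslant p$. Over all column-wise preconditioners,
\[
\min_{\calM}\frac{\lambda_{\max}(\calM^{-1}\calH)}{\lambda_{\min}(\calM^{-1}\calH)}=\frac{1+\rho}{1-\rho}.
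\]
\end{theorem}

\begin{proof}
For $i<j$, integration gives
\[
-\log\rho_{ij}^2=\int_{w_j}^{w_i}\!\int_{\lambda_i}^{\lambda_j}\frac{d\lambda\,dw}{(w-\lambda)^2}.
\]
The integral is positive and increases with $j$. This proves the first claim. The eigenvalues are read off~\eqref{eq:y}, so $\calM=\calB$ attains the stated ratio.

For the lower bound we use the sign-change argument of Forsythe and Straus~\cite{FS}. Choose $i$ with $\rho_i=\rho$. Let $Z_\pm$ have $y_{i+1,i}=1$, $y_{i,i+1}=\pm1$, and all other coordinates zero. These matrices differ only by the sign of one column, so $\|Z_+\|_{\calM}=\|Z_-\|_{\calM}$. Since $\|Z_\pm\|_{\calH}^2=2(1\pm\rho)$, their Rayleigh quotients have ratio $(1+\rho)/(1-\rho)$.
\end{proof}

\subsection{Optimal Weight Matrix}\label{sec:opt}

We first prescribe the extreme weights $w_1>w_p>\lambda_p$. Let $P$ be the $p\times p$ tridiagonal matrix with zero diagonal and
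\begin{equation}\label{eq:P}
\begin{gathered}
P_{i,i-1}=\frac{\delta_i}{\delta_{i-1}+\delta_i},\qquad
P_{i,i+1}=\frac{\delta_{i-1}}{\delta_{i-1}+\delta_i}\qquad(1<i<p),\\
P_{12}=\frac{w_1-\lambda_1}{w_1-\lambda_2},\qquad
P_{p,p-1}=\frac{w_p-\lambda_p}{w_p-\lambda_{p-1}}.
\end{gathered}
\end{equation}
Its interior rows describe a walk on the eigenvalues with mean displacement zero:
\begin{equation}\label{eq:mart}
\sum_jP_{ij}=1,\qquad\sum_jP_{ij}\lambda_j=\lambda_i\qquad(1<i<p).
\end{equation}
Let $P_*$ be obtained from $P$ by setting $P_{12}=1$ and then deleting the last row and column. It is the transition matrix of the walk reflected at $\lambda_1$ and killed at $\lambda_p$. We write $\spr$ for the spectral radius and put $\rho_*=\spr(P_*)$.

\begin{theorem}[Optimal Weights]\label{thm:opt}
Let $A$ satisfy Assumption~\ref{as:main}. Among admissible weight matrices with prescribed $w_1$ and $w_p$, the minimum of $\rho(W)$ is $\spr(P)$. The minimizer is unique. It satisfies $\rho_1=\dots=\rho_{p-1}$ and is given by
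\begin{equation}\label{eq:wopt}
w_i=\frac{u_{i-1}\lambda_{i+1}-u_{i+1}\lambda_{i-1}}{u_{i-1}-u_{i+1}}\qquad(1<i<p),
\end{equation}
where $u$ is a positive right eigenvector of $P$. Over all admissible weight matrices, $\inf_W\rho(W)=\rho_*$. This value is approached as $w_1\to\infty$ and $w_p\downarrow\lambda_p$, and it is not attained.
\end{theorem}

\begin{proof}
Let $r=\spr(P)$. For any admissible $W$ with the prescribed extreme weights, define
\[
Q_{ij}=P_{ij}\,\frac{w_i-\lambda_j}{w_i-\lambda_i}.
\]
This matrix is nonnegative. Its interior rows sum to one by~\eqref{eq:mart}, and $Q_{12}=Q_{p,p-1}=1$. Hence $\spr(Q)=1$. Moreover,
\[
P_{i,i+1}P_{i+1,i}=\rho_i^2\,Q_{i,i+1}Q_{i+1,i}.
\]
A diagonal similarity turns $P$ into the symmetric tridiagonal matrix with off-diagonal entries $(P_{i,i+1}P_{i+1,i})^{1/2}$, and likewise for $Q$. The spectral radius of an irreducible nonnegative matrix increases strictly with each entry. Therefore
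\[
r\leqslant\rho(W)\,\spr(Q)=\rho(W)<1,
\]
and $r=\rho(W)$ holds only if every $\rho_i$ equals $r$. The equation $\rho_i=r$ reads
\begin{equation}\label{eq:rec}
\frac{w_{i+1}-\lambda_{i+1}}{w_{i+1}-\lambda_i}=r^2\,\frac{w_i-\lambda_{i+1}}{w_i-\lambda_i}.
\end{equation}
It determines $w_{i+1}$ from $w_i$, so at most one $W$ attains $r$.

Next we construct such a $W$. Let $Pu=ru$ with $u>0$. For $1<i<p$, let $a_i$ be the affine function with $a_i(\lambda_{i\pm1})=u_{i\pm1}$. Define the affine functions $a_1$ and $a_p$ by
\[
a_1(\lambda_2)=u_2,\quad a_1(w_1)=0,\qquad
a_p(\lambda_{p-1})=u_{p-1},\quad a_p(w_p)=0.
\]
By~\eqref{eq:P}, $a_i(\lambda_i)=(Pu)_i=ru_i$ for every $i$. Hence, for $1\leqslant i<p$,
\begin{equation}\label{eq:aff}
\frac{a_{i+1}(\lambda_{i+1})}{a_{i+1}(\lambda_i)}=\frac{ru_{i+1}}{u_i}
=r^2\,\frac{a_i(\lambda_{i+1})}{a_i(\lambda_i)},
\end{equation}
and all four function values are positive. The function $a_1$ is strictly decreasing. If $a_i$ is strictly decreasing, then the right side of~\eqref{eq:aff} is less than one, so $a_{i+1}$ is strictly decreasing too.

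Let $w_i$ be the zero of $a_i$. This agrees with the prescribed $w_1,w_p$ and gives~\eqref{eq:wopt}. Both $w_i$ and $w_{i+1}$ exceed $\lambda_{i+1}$, and~\eqref{eq:aff} becomes~\eqref{eq:rec}. Since $r<1$ and $(w-\lambda_{i+1})/(w-\lambda_i)$ increases for $w>\lambda_{i+1}$, we get $w_{i+1}<w_i$. Thus $W$ is admissible and $\rho(W)=r$.

Finally, $P_{12}$ decreases strictly to $1$ as $w_1\to\infty$, and $P_{p,p-1}$ decreases strictly to $0$ as $w_p\downarrow\lambda_p$. The limiting matrix has a zero last row, so its spectral radius is $\rho_*$. Continuity and strict monotonicity of $\spr(P)$ complete the proof.
\end{proof}

The comparison of $P$ with $Q$ is a form of the chain-sequence technique for Jacobi matrices~\cite{Chihara}. It applies here because, by~\eqref{eq:mart}, every choice of weights produces a stochastic $Q$.

\begin{remark}\label{rem:GLS}
The two weight matrices derived in~\cite[Section 2.3]{GLS} have $w_1=(\lambda_1+\lambda_n)/2$, $w_p=(\lambda_p+\lambda_{p+1})/2$ and $w_1-w_2=c(w_1-w_p)$. Here $c=1/(p-1)$ or $c=\delta_1^{-1}/\sum_{j<p}\delta_j^{-1}$. For $p\geqslant3$ we have $c<1$, and~\eqref{eq:cross} gives
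\[
1-\rho(W)^2\leqslant1-\rho_1^2\leqslant\frac{c\,\delta_1}{(1-c)(w_1-w_p)}.
\]
This is $O(1/\lambda_n)$ when $\lambda_1,\dots,\lambda_{p+1}$ are fixed. With the same extreme weights and the interior weights~\eqref{eq:wopt}, the quantity $1-\rho(W)^2$ increases with $\lambda_n$.
\end{remark}

\begin{remark}
Exact eigenvalues are not needed. Suppose that~\eqref{eq:wopt} is evaluated with estimates for which each of $\delta_1,\dots,\delta_{p-1}$ and $w_p-\lambda_p$ is correct within a factor $c\geqslant1$. Then every $w_i-\lambda_j$ with $j\leqslant p$ is correct within the same factor. By~\eqref{eq:cross}, the estimated and true values of $1-\rho(W)^2$ agree within $c^3$ for every $W$ with these extreme weights. The computed weights therefore achieve at least $c^{-6}$ times the optimal value.
\end{remark}

\subsection{Dependence on the Spectrum}\label{sec:spec}

Let $\kappa_\delta=\max_{i<p}\delta_i/\min_{i<p}\delta_i$, and recall $\Gamma$ from~\eqref{eq:Gamma}. We use the discrete form of Muckenhoupt's weighted Hardy inequality~\cite{Muck,Miclo}. It states that if $a_i,b_j>0$, and if $T_{ij}=\sqrt{a_ib_j}$ for $i\leqslant j$ and $T_{ij}=0$ otherwise, then
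\begin{equation}\label{eq:hardy}
K\leqslant\|T\|_2^2\leqslant4K,\qquad K=\max_k\Big(\sum_{i\leqslant k}a_i\Big)\Big(\sum_{j\geqslant k}b_j\Big).
\end{equation}

\begin{theorem}[Optimal Value]\label{thm:spec}
For $\lambda_1<\dots<\lambda_p$, the following hold.
\begin{enumerate}
\item[(a)] $1+2\Gamma\leqslant(1-\rho_*)^{-1}\leqslant4+12\Gamma$.
\item[(b)] $\Gamma\geqslant e^{-1}\lfloor(p-1)/(3+\log\kappa_\delta)\rfloor^2$.
\item[(c)] If all gaps are equal, then $\rho_*=\cos\frac{\pi}{2p-2}$.
\item[(d)] Let $\lambda_1,\dots,\lambda_p$ be the first terms of a fixed increasing sequence with $\delta_i\sim c\,i^{\alpha-1}$, where $c>0$ and $\alpha<2$. Then $p^2(1-\rho_*^2)\to\zeta^2$ as $p\to\infty$, where $\zeta$ is the first positive zero of the Bessel function $J_{-\alpha/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $\nu_i=\delta_{i-1}^{-1}+\delta_i^{-1}$ for $1\leqslant i<p$, with $\delta_0^{-1}=0$. The matrix $\diag(\nu_i)P_*$ is symmetric, with off-diagonal entries $\delta_i^{-1}$. Hence
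\[
1-\rho_*=\min_{u\neq0,\ u_p=0}\frac{\sum_{i<p}(u_i-u_{i+1})^2/\delta_i}{\sum_{i<p}\nu_iu_i^2}.
\]
Substituting $u_i=\sum_{j=i}^{p-1}\sqrt{\delta_j}\,g_j$ gives
\begin{equation}\label{eq:T}
(1-\rho_*)^{-1}=\|T\|_2^2,\qquad T_{ij}=\sqrt{\nu_i\delta_j}\quad(i\leqslant j<p),
\end{equation}
with $T$ upper triangular. Let $\Gamma_k$ be the $k$th term in the maximum defining $\Gamma$, and note that $\Gamma_1=\Gamma_p=0$. The $k$th term in the maximum~\eqref{eq:hardy} is
\[
(\lambda_p-\lambda_k)\Big(2\sum_{i<k}\frac1{\delta_i}+\frac1{\delta_k}\Big)
=2\Gamma_k+1+\frac{\lambda_p-\lambda_{k+1}}{\delta_k}.
\]
The last summand lies in $[0,\Gamma_{k+1}]$. Thus $1+2\Gamma\leqslant K\leqslant1+3\Gamma$, and (a) follows.

(b) Let $L=\lceil\log\kappa_\delta\rceil+2$ and $q=\lfloor(p-1)/L\rfloor$. We may assume $q\geqslant1$. Split the first $Lq$ gaps into $L$ consecutive groups of size $q$, with sums $S_1,\dots,S_L$. Since $S_L/S_1\geqslant1/\kappa_\delta$, some $b$ satisfies $S_{b+1}/S_b\geqslant1/e$. By the Cauchy--Schwarz inequality, the reciprocals of the gaps in group $b$ sum to at least $q^2/S_b$. Therefore $\Gamma_{bq+1}\geqslant q^2S_{b+1}/S_b\geqslant q^2/e$.

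(c) Let $\vartheta=\pi/(2p-2)$. The vector with entries $u_i=\cos((i-1)\vartheta)$, $i<p$, is positive and satisfies $P_*u=(\cos\vartheta)u$.

(d) Let $N=p-1$. The integral operator on $L^2(0,1)$ with kernel $k_N(x,t)=T_{\lceil Nx\rceil,\lceil Nt\rceil}$ has norm $\|T\|_2/N$. Almost everywhere,
\[
k_N(x,t)\longrightarrow k(x,t)=\sqrt2\,(x/t)^{(1-\alpha)/2}\,\mathbf 1_{x<t}.
\]
For $i=\lceil Nx\rceil\leqslant j\leqslant N$ we have $T_{ij}^2\leqslant C(i/j)^{1-\alpha}$ and $x\leqslant i/j\leqslant1$. So $k_N^2\leqslant C\max(1,x^{1-\alpha})$, which is integrable. By dominated convergence, the operators converge in Hilbert--Schmidt norm to the operator $\mathcal K$ with kernel $k$.

The function $\phi(x)=x^{\alpha/2}J_{-\alpha/2}(\zeta x)$ extends to an even entire function. It is positive on $[0,1)$, vanishes at $1$, and solves $(x^{1-\alpha}\phi')'=-\zeta^2x^{1-\alpha}\phi$. Two integrations give
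\[
\phi(x)=\zeta^2\int_x^1t^{\alpha-1}\int_0^t\tau^{1-\alpha}\phi(\tau)\,d\tau\,dt .
\]
Thus $h=x^{(1-\alpha)/2}\phi\in L^2(0,1)$ satisfies $\mathcal K\mathcal K^*h=2\zeta^{-2}h$. The compact operator $\mathcal K\mathcal K^*$ has a nonnegative kernel, so its largest eigenvalue has a nonnegative eigenfunction. That eigenfunction is not orthogonal to the positive function $h$. Hence $\|\mathcal K\|^2=2\zeta^{-2}$, and~\eqref{eq:T} gives $1-\rho_*\sim\zeta^2/(2p^2)$.
\end{proof}

For example, the Rydberg series $\lambda_i=-i^{-2}$ has $\alpha=-2$ and $\zeta^2\approx14.68$. For equal gaps $\delta$, the limiting weights are
\[
w_i=\lambda_i+\delta\cot\vartheta\,\cot((i-1)\vartheta)\qquad(1<i<p).
\]
They are far from the evenly spaced weights that the inverse-gap rule gives in this case.

\section{Algorithms}\label{sec:alg}

We now relate $\rho=\rho(W)$ to iterations on the quartic function $f$ itself. Write $\Delta(X)=f(X)-f(X^*)$. Fix an open ball $\calU$ centered at $X^*$ on which
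\begin{equation}\label{eq:U}
0.99\,\calH\preceq\mathrm{Hess}\,f\preceq1.01\,\calH .
\end{equation}
A method is \emph{local} if its iterates remain in $\calU$.

\subsection{Exact Column Minimization}

As a function of its $\ell$th column $x$, the objective equals, up to a constant,
\[
\frac12x^\top(A_\ell-w_\ell I)x+\frac14\|x\|^4,\qquad A_\ell=A+\sum_{j\neq\ell}x_jx_j^\top .
\]
At $X^*$, the eigenvalues of $A_\ell$ are $\lambda_\ell$, the $w_j$ with $j\neq\ell$, and $\lambda_{p+1},\dots,\lambda_n$. The smallest is simple and less than $w_\ell$. Near $X^*$, the minimizers over $x$ are therefore $\pm\sqrt{w_\ell-\theta}\,v$, where $(\theta,v)$ is the lowest normalized eigenpair of $A_\ell$. Let $\hat x_\ell$ be the minimizer near $s_\ell v_\ell$. It depends smoothly on the other columns. A round with relaxation parameter $\omega$ consists of the updates
\begin{equation}\label{eq:ecm}
x_\ell\leftarrow x_\ell+\omega(\hat x_\ell-x_\ell),\qquad\ell=1,\dots,p.
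\end{equation}
The case $\omega=1$ is \emph{exact column minimization}. It isolates the cost of the coupling between columns from the cost of solving for one column.

The \emph{convergence factor} of an iteration $X^{(m+1)}=\Phi(X^{(m)})$ is the supremum of $\limsup_m\|X^{(m)}-X^*\|^{1/m}$ over its orbits converging to $X^*$. If $\Phi$ is differentiable at the fixed point $X^*$ and $\spr(\Phi'(X^*))<1$, then all nearby orbits converge, and the factor equals $\spr(\Phi'(X^*))$~\cite[10.1.3--10.1.4]{OR}. The relaxation parameter below is Young's~\cite{Young}. It has been used for alternating low-rank optimization in~\cite{ORU}.

\begin{theorem}[Convergence Factors]\label{thm:ecm}
Let Assumption~\ref{as:main} hold.
\begin{enumerate}
\item[(a)] For $\omega=1$, the convergence factor of~\eqref{eq:ecm} is $\rho^2$ per round.
\item[(b)] For $\omega=2/(1+\sqrt{1-\rho^2})$, the factor is $\omega-1$. From every starting point sufficiently close to $X^*$, no update increases $f$, and at most $5/\sqrt{1-\rho^2}$ rounds reduce $\Delta$ by a factor of four.
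\end{enumerate}
\end{theorem}

\begin{proof}
Differentiate the stationarity equation for $\hat x_\ell$ and use~\eqref{eq:y}. The linearized update of column $\ell$ is
\begin{equation}\label{eq:lin}
y_{i\ell}\leftarrow(1-\omega)y_{i\ell}-\omega\rho_{i\ell}\,y_{\ell i},
\end{equation}
where the last term is absent if $i=\ell$ or $i>p$. The linearized round $\Phi'$ thus splits into mutually $\calH$-orthogonal blocks. There are scalar blocks equal to $1-\omega$. For each pair $(y_{ji},y_{ij})$ with $i<j\leqslant p$, there is a $2\times2$ block with determinant $(1-\omega)^2$ and trace $2(1-\omega)+\omega^2\rho_{ij}^2$. For $\omega=1$ its eigenvalues are $0$ and $\rho_{ij}^2$, which proves (a).

For (b), let $\gamma=\omega-1\in(0,1)$. Then $\omega^2\rho^2=4\gamma$, so each trace lies in $[-2\gamma,2\gamma]$. All eigenvalues therefore have modulus $\gamma$.

An update multiplies $x_\ell-\hat x_\ell$ by $-\gamma$. On a ball where the Hessian lies between $(1\pm\varepsilon)\calH$, it multiplies the excess of $f$ over the column minimum by at most $\gamma^2(1+\varepsilon)/(1-\varepsilon)$. This is less than one for small $\varepsilon$.

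Each linearized update is $I-\omega\Pi$ with an $\calH$-orthogonal projection $\Pi$, so $\|\Phi'\|_{\calH}\leqslant1$. Put a $2\times2$ block into triangular form $S$ in a complex $\calH$-orthonormal basis, and let $t$ be its off-diagonal entry. From
\[
0\leqslant\det(I-S^*S)=(1-\gamma^2)^2-|t|^2
\]
we get $|t|\leqslant1-\gamma^2$. With $x=(m-1)(1-\gamma)$, it follows that
\[
\|(\Phi')^m\|_{\calH}\leqslant\gamma^m+m\gamma^{m-1}(1-\gamma^2)\leqslant(3+2x)e^{-x}.
\]
For $m=1+\lceil3/(1-\gamma)\rceil$ this is at most $9e^{-3}<1/2$. Since $1-\gamma\geqslant\sqrt{1-\rho^2}$, we have $m\leqslant5/\sqrt{1-\rho^2}$. The claim follows from the differentiability of $\Phi^m$ and from $\Delta(X^*+Z)=\frac12\|Z\|_{\calH}^2+O(\|Z\|^3)$.
\end{proof}

Both factors increase with $\rho$, so Theorem~\ref{thm:opt} gives the optimal weights for both methods. If $A$ is diagonal, then so is every $B_\ell$. A cyclic pass over the entries of a column, with local exact line searches, then has the linearization~\eqref{eq:lin} with $\omega=1$. In this limit of diagonal dominance, the same weights are exactly optimal for entrywise cyclic descent.

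The directions of the columns of $X^*$ do not depend on $W$. One could therefore change the weights from round to round, as one changes the shifts in an alternating direction method. The next theorem shows that periodic changes gain nothing.

\begin{theorem}[Cyclic Weights]\label{thm:cyc}
Let $A$ satisfy Assumption~\ref{as:main}. Suppose that exact column minimization uses admissible matrices $W^{(1)},\dots,W^{(m)}$ cyclically, one per round. Define $\overline W$ by
\[
\frac1{\overline w_i-\lambda_i}=\frac1m\sum_{t=1}^m\frac1{w_i^{(t)}-\lambda_i}.
\]
Then $\overline W$ is admissible, and the convergence factor of one period is at least $\rho(\overline W)^{2m}$.
\end{theorem}

\begin{proof}
On the periodic orbit, column $j$ equals $s_jv_j$ with $s_j^2=w_j-\lambda_j$, where $w_j$ is the weight last used for that column. The derivation of~\eqref{eq:lin} only requires that these weights exceed $\lambda_p$. In the variables $\varphi_{j\ell}=z_{j\ell}/s_\ell$, the update of column $\ell$ reads
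\[
\varphi_{j\ell}\leftarrow-\frac{w_j-\lambda_j}{w_j-\lambda_\ell}\,\varphi_{\ell j}\qquad(j\leqslant p,\ j\neq\ell),
\]
and the other coordinates of that column become zero. Multiplying over one period shows that the nonzero eigenvalues of the linearized period map are $\prod_t\rho_{ij}(W^{(t)})^2$.

With $b_i=1/(w_i-\lambda_i)$, we have $\rho_i^{-2}=(1-\delta_ib_i)(1+\delta_ib_{i+1})$, and both factors are positive. The arithmetic--geometric mean inequality, applied to each factor, gives
\[
\rho_i(\overline W)^{2m}\leqslant\prod_t\rho_i(W^{(t)})^2<1.
\]
Each $\overline w_i$ is at least $\min_tw_i^{(t)}>\lambda_p$. Hence~\eqref{eq:cross} and $\rho_i(\overline W)<1$ give $\overline w_i>\overline w_{i+1}$. Taking the maximum over $i$ finishes the proof.
\end{proof}

\subsection{Lower Bounds for Coordinate Descent}

Greedy picking rules are discontinuous, so they cannot be analyzed by linearization. We instead follow the overlap of column $i$ with $v_{i+1}$. Define
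\[
\mathcal C_i=\big\{Z:\ \|Z\|_{\calH}^2<1.01\,(1-\rho_i^2)\,y_{i+1,i}^2\big\}.
\]
This cone is open. It contains the matrix with $y_{i+1,i}=1$, $y_{i,i+1}=-\rho_i$ and all other coordinates zero, which mixes the states $i$ and $i+1$.

A step from $X$ to $X+d$ is \emph{exact} if $\tr(d^\top\nabla f(X+d))=0$. Exact minimization along a line, or over a subspace, produces such a step.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let Assumption~\ref{as:main} hold, and let $1\leqslant i<p$. Suppose that $X^{(0)},\dots,X^{(N)}\in\calU$ satisfy $X^{(0)}-X^*\in\mathcal C_i$ and $\Delta(X^{(N)})\leqslant\Delta(X^{(0)})/4$. Suppose that each step changes one column and does not increase $f$.
\begin{enumerate}
\item[(a)] Column $i$ is changed at least $1/(5\sqrt{1-\rho_i^2})$ times.
\item[(b)] If the steps are exact, column $i$ is changed at least $1/(4(1-\rho_i^2))$ times.
\item[(c)] If the steps are exact and each changes one entry, then some single entry is changed at least $1/(4\chi_i(1-\rho_i^2))$ times, where
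\[
\chi_i=\min\Big\{n,\ \frac{w_{i+1}-\lambda_i}{\lambda_p-\lambda_i}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\tau=1-\rho_i^2$ and $Z^{(t)}=X^{(t)}-X^*$. Let $y^{(t)}$ be the coordinate $y_{i+1,i}$ of $Z^{(t)}$. Define $E>0$ and $\xi\in[0,1/2]$ by
\[
E^2=2\Delta(X^{(0)})/0.99,\qquad \xi^2=\Delta(X^{(N)})/\Delta(X^{(0)}).
\]
By~\eqref{eq:U} and Taylor's theorem at $X^*$,
\[
\|Z^{(t)}\|_{\calH}\leqslant E,\qquad
\|Z^{(N)}\|_{\calH}\leqslant\xi E,\qquad
\|Z^{(0)}\|_{\calH}^2\geqslant\frac{0.99}{1.01}E^2.
\]
The definition of $\mathcal C_i$ now gives $\sqrt\tau\,|y^{(0)}|\geqslant0.98E$. Completing the square in~\eqref{eq:y} shows that $\|Z\|_{\calH}^2\geqslant\tau y_{i+1,i}^2$ for every $Z$, so $\sqrt\tau\,|y^{(N)}|\leqslant\xi E$. Therefore
\begin{equation}\label{eq:travel}
|y^{(N)}-y^{(0)}|\geqslant(0.98-\xi)E/\sqrt\tau .
\end{equation}
Only steps in column $i$ change $y$. Denote these steps by $d_1,\dots,d_m\in\bbR^n$. The step $d_t$ changes $y$ by at most $\|d_t\|_{B_i}$, which is also the $\calH$-norm of the step.

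(a) Each step has $\calH$-norm at most $2E$. So~\eqref{eq:travel} gives $m\geqslant0.24/\sqrt\tau$.

(b) By Taylor's theorem at its endpoint, an exact step lowers $f$ by at least $0.99\|d_t\|_{B_i}^2/2$. Summing gives
\begin{equation}\label{eq:budget}
\sum_t\|d_t\|_{B_i}^2\leqslant(1-\xi^2)E^2.
\end{equation}
By the Cauchy--Schwarz inequality and~\eqref{eq:travel},
\begin{equation}\label{eq:quarter}
m\tau\geqslant\frac{(0.98-\xi)^2}{1-\xi^2}\geqslant\frac{0.48^2}{0.75}>\frac14,
\end{equation}
because the first fraction decreases on $[0,1/2]$.

(c) Let $D$ be the diagonal part of $B_i$, let $v=v_{i+1}$, and let $\beta=w_{i+1}-\lambda_i$. A step $d_t$ in entry $k$ changes $y$ by $\sqrt{\beta/D_{kk}}\,|v(k)|\,\|d_t\|_{B_i}$ in absolute value. If no entry is changed more than $m'$ times, the Cauchy--Schwarz inequality and~\eqref{eq:budget} give
\[
|y^{(N)}-y^{(0)}|^2\leqslant m'\beta\,(v^\top D^{-1}v)(1-\xi^2)E^2.
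\]
By~\eqref{eq:beta}, $B_i\succeq(\lambda_p-\lambda_i)I$, so the same bound holds for $D$. Also $B_i\preceq nD$, because $D^{-1/2}B_iD^{-1/2}$ is positive definite with trace $n$. Since $B_iv=\beta v$, these two bounds yield $\beta\,v^\top D^{-1}v\leqslant\chi_i$. Thus~\eqref{eq:quarter} holds with $m'\chi_i$ in place of $m$.
\end{proof}

Together with Section~\ref{sec:model}, this gives bounds that no choice of weights can avoid.

\begin{corollary}[WTPM-CD]\label{cor:cd}
Let Assumption~\ref{as:main} hold with $p\geqslant3$, and suppose that each of $v_1,\dots,v_p$ has at least two nonzero entries. Apply coordinate descent with exact line search and an arbitrary picking rule. For each of the following statements there is an open set of starting points, with $X^*$ in its closure, on which the statement holds.
\begin{enumerate}
\item[(a)] To reduce $\Delta$ by a factor of four, some column must be changed more than $\Gamma/4$ times.
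\item[(b)] To reduce $\Delta$ by a factor of four, some single entry must be changed at least $\Gamma/(8+4\log n)$ times.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $f$ is coercive, its low sublevel sets lie in arbitrarily small balls around the $2^p$ minimizers. Any two minimizers differ in at least two entries. A single-entry step therefore cannot pass from one such ball to another. Hence the iterates remain in $\calU$ when the starting point is close to $X^*$.

For (a), apply Theorem~\ref{thm:lower}(b) with $\rho_i=\rho$. By Theorems~\ref{thm:opt} and~\ref{thm:spec},
\[
\frac1{4(1-\rho^2)}\geqslant\frac1{8(1-\rho_*)}>\frac\Gamma4 .
\]

For (b), let $k$ attain the maximum in~\eqref{eq:Gamma}, so that $1<k<p$. Put $R=\lambda_p-\lambda_k$ and $t_i=w_i-\lambda_k$. Then $t_1>\dots>t_k>R$. For $i<k$, formula~\eqref{eq:cross} gives
\[
\frac{\chi_i(1-\rho_i^2)}{\delta_i}\leqslant\frac{t_i-t_{i+1}}{t_i}\min\Big\{\frac n{t_{i+1}},\frac1R\Big\}.
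\]
We sum the right side over $i<k$ in three parts.
\begin{itemize}
\item A term with $t_{i+1}\geqslant nR$ is at most $n(t_{i+1}^{-1}-t_i^{-1})$. These terms total at most $1/R$.
\item A term with $t_i\leqslant nR$ is at most $R^{-1}\log(t_i/t_{i+1})$. These terms total at most $R^{-1}\log n$.
\item At most one term remains, and it is at most $1/R$.
\end{itemize}
Since $R\sum_{i<k}\delta_i^{-1}=\Gamma$, some $i<k$ satisfies $\chi_i(1-\rho_i^2)\leqslant(2+\log n)/\Gamma$. Apply Theorem~\ref{thm:lower}(c) with this $i$.
\end{proof}

When $\kappa_\delta$ is bounded, WTPM-CD thus needs $\Omega(p^2)$ rounds from the starting points in (a). A method that sweeps through all $np$ entries needs $\Omega(p^2/\log n)$ full sweeps from those in (b).

\subsection{Upper Bound for Coordinate Descent}

Let $g$ be column $\ell$ of the current gradient. A direction $q\neq0$ in that column has \emph{efficiency} $\eta\in(0,1]$ if
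\[
(q^\top g)^2\geqslant\eta\,(q^\top B_\ell q)(g^\top B_\ell^{-1}g).
\]
This condition concerns one column only. The next theorem shows that the coupling between columns costs at most a further factor of order $1-\rho$.

\begin{theorem}[Local Linear Convergence]\label{thm:upper}
Let Assumption~\ref{as:main} hold, and fix $\eta\in(0,1]$. Suppose that each visit to a column minimizes $f$, within $\calU$, along a direction of efficiency $\eta$. If the starting point is sufficiently close to $X^*$, then every round multiplies $\Delta$ by at most $1-\eta(1-\rho)/4$.
\end{theorem}

\begin{proof}
Let a round start at $X=X^*+Z$, and put $G=\nabla f(X)$. Let $d=(d_1,\dots,d_p)$ collect the steps. Let $g=(g_1,\dots,g_p)$, where $g_\ell$ is column $\ell$ of the gradient just before step $\ell$. For small $Z$, the part of $\calU$ where $f\leqslant f(X)$ is compact and lies within $O(\|Z\|)$ of $X^*$. The steps are therefore well defined, and the directional derivative vanishes at the end of each line search.

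If $q$ is the direction used in column $\ell$, this gives $q^\top(g_\ell+B_\ell d_\ell)=O(\|q\|\,\|Z\|^2)$. Since $d_\ell$ is parallel to $q$, the efficiency condition yields
\[
\|g\|_{\calB^{-1}}\leqslant\eta^{-1/2}\|d\|_{\calB}+O(\|Z\|^2).
\]
Also $g=G+\mathcal L[d]+O(\|Z\|^2)$, where $\mathcal L$ is the part of $\calH$ that maps each column to later columns. In~\eqref{eq:y}, each coordinate is coupled to at most one other, with coefficient at most $\rho$. Hence $\|\mathcal L[d]\|_{\calB^{-1}}\leqslant\rho\|d\|_{\calB}$.

By Theorem~\ref{thm:cross} and $G=\calH[Z]+O(\|Z\|^2)$,
\[
\sqrt{1-\rho}\,\|Z\|_{\calH}\leqslant\|\calH[Z]\|_{\calB^{-1}}
\leqslant(\eta^{-1/2}+\rho)\|d\|_{\calB}+O(\|Z\|^2).
\]
The round lowers $f$ by $\frac12\|d\|_{\calB}^2+O(\|Z\|^3)$. This is at least
\[
\Big(\frac{\eta(1-\rho)}{(1+\rho\sqrt\eta)^2}-O(\|Z\|)\Big)\Delta(X).
\]
Since $(1+\rho\sqrt\eta)^2<4$, the claim holds on a small sublevel set of $f$ in $\calU$. The iteration does not leave that set.
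\end{proof}

The direction $B_\ell^{-1}g$ has $\eta=1$, so the order in Theorem~\ref{thm:lower}(b) is attained when $\rho_i=\rho$. Likewise, Theorem~\ref{thm:ecm}(b) attains the order in Theorem~\ref{thm:lower}(a).

For entrywise methods, let $D_\ell$ be the diagonal part of $B_\ell$. Picking the largest $|g(k)|$ in the whole column has efficiency $\lambda_{\min}(B_\ell)/(n\|D_\ell\|_2)$. Picking the largest $g(k)^2/(D_\ell)_{kk}$ has efficiency $\lambda_{\min}(D_\ell^{-1}B_\ell)/n$. Both statements follow by bounding a maximum from below by an average.

\begin{remark}
Suppose that $A-\sigma I$ dominates $c$ times its diagonal part, for some $\sigma<\lambda_1$ and $c>0$. By~\eqref{eq:beta}, $c_1(A-\sigma I)\preceq B_\ell\preceq c_2(A-\sigma I)$, with positive constants that depend only on $\sigma$, $W$ and $\lambda_1,\dots,\lambda_{p+1}$. The scaled rule then has efficiency $cc_1/(nc_2)$. If the extreme weights in Theorem~\ref{thm:opt} are chosen independently of $\lambda_n$, its guaranteed local rate does not involve $\lambda_n$. For the weights in Remark~\ref{rem:GLS}, the lower bound of Theorem~\ref{thm:lower}(b) grows linearly with $\lambda_n$ under every picking rule.
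\end{remark}

\section{Numerical Illustration}\label{sec:num}

We evaluate the formulas for the two large systems in~\cite[Section 4.2]{GLS}, using the weights and the most accurate energies reported there. No new FCI computation is involved. For $p=3$, Theorem~\ref{thm:opt} reduces to
\[
\min_{w_2}\rho(W)^2=\frac{\delta_2}{\delta_1+\delta_2}\cdot\frac{w_1-\lambda_1}{w_1-\lambda_2}
+\frac{\delta_1}{\delta_1+\delta_2}\cdot\frac{w_3-\lambda_3}{w_3-\lambda_2},
\qquad\rho_*^2=\frac{\delta_2}{\delta_1+\delta_2}.
\]

\begin{table}[htp]
\centering
\caption{Convergence factor $\rho^2$ of exact column minimization.}\label{tab:rho}
\begin{tabular}{lcc}
\toprule
 & H$_2$O & C$_2$\\
\midrule
gaps $(\delta_1,\delta_2)$ & $(0.34756,\,0.03380)$ & $(0.08946,\,0.00923)$\\
\midrule
weights used in~\cite{GLS} & 0.984 & 0.992\\
same $w_1$ and $w_3$, optimal $w_2$ & 0.978 & 0.989\\
same $w_1$, $w_3=\lambda_3+0.01$, optimal $w_2$ & 0.331 & 0.581\\
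infimum $\rho_*^2$ & 0.089 & 0.094\\
\bottomrule
\end{tabular}
\end{table}

In Table~\ref{tab:rho}, most of the gain requires $w_3$ to be close to $\lambda_3$. For the weights used in~\cite{GLS}, the slowest pair is $(2,3)$ in both systems.

The published energies are consistent with this. For C$_2$, between the tolerances $10^{-3}$ and $10^{-4}$, the two excited energies move by $-7.6\times10^{-4}$ and $+7.1\times10^{-4}$, while the ground energy moves by $-3\times10^{-5}$. Nearly opposite changes are what a slow rotation of columns 2 and 3 produces. The table does not predict running times, which also depend on the work done within each column.

\section{Conclusion}\label{sec:conc}

Near a minimizer of WTPM, the coupling between columns is measured by one cross-ratio for each adjacent pair of states. The weights that minimize the largest of them come from a $p\times p$ tridiagonal eigenvalue problem. For comparable gaps and well-chosen weights, the best worst-case local cost of column-wise descent is of order $p^2$ rounds with exact steps, and of order $p$ rounds when over-relaxation is allowed. Methods that mix columns, or that do not descend on~\eqref{eq:model}, such as the triangularized iteration of~\cite{GLL}, are not subject to these lower bounds.

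Several questions remain. Our upper bounds do not cover compression, or the restriction of the greedy search to the sparsity pattern used in~\cite{GLS}. The efficiency of an entrywise rule depends on $W$, so its exactly optimal weights may differ from~\eqref{eq:wopt} when $A$ is not diagonal. Finally, we have not studied how the weights affect the iteration far from a minimizer.

\end{document}
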